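# Optimal Conditions for the Consistency of Spectral Clustering on Hierarchical Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recursive bi-partitioning by the Fiedler vector of the unnormalized Laplacian when the connection probabilities are arranged on a binary tree. Lei, Li and Lou proved an entrywise bound for this vector, and hence strong consistency, under a density gap condition and a degree variation condition. They conjectured that the latter is an artifact. We prove the conjecture, remove their restriction on the community sizes, and show that the density gap can be far smaller. Let $q$ be the connection probability across the first split, $\Delta$ the population eigengap, and $nq+\gamma$ the smallest expected degree. For communities of linear size, the entrywise bound holds as soon as
$$\gamma\ge C\big(\sqrt{nq\log n}+\log n\big),\qquad \Delta\ge C\Big(\frac{nq}{\gamma}+\sqrt{q\log n}+\frac{\log n}{n}\Big).$$
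Thus exact recovery is possible with a constant or vanishing eigengap, even at logarithmic degrees. No term in these conditions can be reduced in order. We also find the sharp constant in the first condition, and exhibit a phase transition at $\Delta\asymp nq/\gamma$.

## 1 Introduction

In a network with nested communities, the coarse divisions can be much fainter than the fine ones. Members of a research group interact constantly, while two groups in the same faculty may interact only slightly more than two groups in different faculties. A top-down algorithm must find the faint division first. It is therefore natural to ask how faint that division may be.

A standard top-down algorithm splits the network by the signs of the Fiedler vector and then recurses. Under the tree-structured block model of [6], it was analyzed in [3] for dense networks. An adjacency-based version was analyzed in [14, 12] for sparse networks with a balanced, homogeneous tree. Lei, Li and Lou [13] treated unbalanced trees with probabilities on several scales. Their main theorem is an $\ell_\infty$ perturbation bound under three hypotheses: all communities have linear size, the eigengap is at least of order $\sqrt{nq\log n}+\log n$, and the largest expected degree is controlled by the smallest. They left open whether the last hypothesis is needed, and how sign consistency relates to the $\ell_\infty$ bound.

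In this paper we determine the conditions that their bound requires. The largest degree plays no role. The quantity $\sqrt{nq\log n}+\log n$ must be exceeded by the *degree gap* $\gamma$, which accumulates over all levels of the tree. The eigengap may be smaller than this quantity by a factor between $\log n$ and $n$. It is limited only by the sampling error of edge counts between communities and by a second-order bias of size $nq/\gamma$. We prove matching lower bounds for both effects.

The proof has three ingredients. We thin the graph by truncating the population spectrum. We measure perturbations in a norm that charges $\Delta$ only to the few directions that are constant on communities. Finally, a maximum principle disposes of the edges removed by thinning.

### 1.1 Notation

We write $e_i$ for the canonical basis vectors, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\circ$ for the entrywise product. For a symmetric matrix $B$, let $\operatorname{Lap}(B)=\operatorname{diag}(B\mathbf 1)-B$. It does not depend on the diagonal of $B$, and it is positive semidefinite if $B$ has nonnegative entries. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, and $x\ll y$ means $x=o(y)$.

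## 2 A Hierarchical Stochastic Block Model

### 2.1 Model formulation

Let $\mathcal T$ be a binary tree with $K\ge2$ leaves, whose nodes are labeled by binary strings. Node $t$ carries a set $G_t\subset[n]$ of size $n_t\ge 1$ and a probability $p_t$. The root carries $[n]$, and the two children of a node partition its set. We assume weak assortativity: $p_t>p_{t^-}$, where $t^-$ is the parent of $t$.

Let $s(i)$ be the leaf containing $i$. Put $P_{ij}=p_t$, where $t$ is the lowest common ancestor of $s(i)$ and $s(j)$; this includes the case $i=j$. In the *general binary tree stochastic block model* (general BTSBM) of [13], the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli$(P_{ij})$ variables.

Our main bound covers a larger class. A random graph with independent edges *dominates* the model if $\mathbb EA_{ij}\ge P_{ij}$ for all $i\neq j$, with equality when $i\in G_0$ and $j\in G_1$. A general BTSBM dominates itself. It also dominates any model obtained by turning non-root internal nodes into leaves. Throughout,
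$$q=p_\emptyset,\qquad \pi_a=n_a/n\ \ (a=0,1),\qquad m=\min_tn_t,\qquad \xi=n/m .$$

### 2.2 Population unnormalized graph Laplacian

Let $L=\operatorname{Lap}(A)$, $L^*=\operatorname{Lap}(P)$ and $\lambda^*=nq$. Define $\mu_\emptyset=0$ and $\mu_t=\mu_{t^-}+n_t(p_t-p_{t^-})$, so that
$$P=q\mathbf 1\mathbf 1^\top+\sum_{t\ne\emptyset}\frac{\mu_t-\mu_{t^-}}{n_t}\mathbf 1_{G_t}\mathbf 1_{G_t}^\top. \tag{2.1}$$

The spectrum of $L^*$, obtained in [3, 13], can be read from (2.1). Consider a zero-sum vector supported on $G_t$ that, if $t$ is internal, is constant on each child of $t$. It is an eigenvector with eigenvalue $\lambda^*+\mu_t$, and such vectors span $\mathbf 1^\perp$. Also, row $i$ of $P$ sums to $\lambda^*+\mu_{s(i)}$. The root gives the population Fiedler vector $u^*_{n-1}=z/\|z\|$, where
$$z=\pi_1\mathbf 1_{G_0}-\pi_0\mathbf 1_{G_1},\qquad\|z\|^2=n_0n_1/n .$$

Our results involve the *density gap* $\Delta$ (the eigengap of $L^*$), the *degree gap* $\gamma\ge\Delta$, and a noise level $\sigma$:
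$$\Delta=\min\{\mu_0,\mu_1\},\qquad\gamma=\min_{s\text{ leaf}}\mu_s,\qquad\sigma=\sqrt{\lambda^*\log n}+\log n .$$

## 3 Consistency of Recursive Spectral Clustering

### 3.1 Criteria for consistency

Let $u_{n-1}$ be a unit eigenvector for the smallest eigenvalue of $L$ on $\mathbf 1^\perp$, oriented so that $u_{n-1}^\top z\ge0$. Define
$$\mathrm{err}=\sqrt{n_0n_1/n}\;\|u_{n-1}-u^*_{n-1}\|_\infty .$$
The conclusion of the main theorem of [13] is precisely
$$\mathrm{err}<\min\{\pi_0,\pi_1\}. \tag{3.1}$$
It implies that the signs of $u_{n-1}$ recover $(G_0,G_1)$ exactly.

The subgraph on each internal node $G_t$ is again a general BTSBM. Results for the first split therefore extend to the hierarchy by a union bound over internal nodes. Like [13], we do not analyze stopping rules.

### 3.2 Main results

**Theorem 3.1 ($\ell_\infty$ perturbation).** *Let the graph dominate a general BTSBM. Put $\chi=K+\min\{n_0,n_1\}/m$ and*
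$$\varepsilon=\frac\sigma\gamma+\sqrt{\frac{\chi\lambda^*}{\gamma\Delta}}+\frac1\Delta\left(\sqrt{\frac{(\chi+\log n)\lambda^*}{m}}+\frac{\log n}m\right).$$
*For every $r>0$ there are $c,C>0$, depending only on $r$, with the following property. If $\varepsilon\le c$, then with probability at least $1-n^{-r}$ the vector $u_{n-1}$ is unique and $\mathrm{err}\le C\varepsilon$.*

**Corollary 3.2.** *Let the graph dominate a general BTSBM, and fix $r>0$.*

*(a) Suppose $\xi=O(1)$. There is $C=C(r,\xi)$ such that (3.1) holds with probability at least $1-n^{-r}$, provided that*
$$\text{(degree gap)}\qquad\gamma\ge C\sigma, \tag{3.2}$$
$$\text{(density gap)}\qquad\Delta\ge C\Big(\frac{\lambda^*}\gamma+\sqrt{q\log n}+\frac{\log n}n\Big). \tag{3.3}$$

*(b) For any tree and any community sizes, there is $C=C(r)$ such that $\Delta\ge C\sigma$ implies $\mathrm{err}\le C\sigma/\Delta$ with probability at least $1-n^{-r}$.*

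*Proof.* For (a), use $\chi\le2\xi$, $m=n/\xi$ and $\min\{\pi_0,\pi_1\}\ge1/\xi$. For (b), apply Theorem 3.1 to the dominated model with leaves $0$ and $1$. There $\gamma=\Delta$ and $\chi=3$, so $\varepsilon\lesssim\sigma/\Delta$. ∎

**Remark 1 (Degree variation).** Let $\bar d$ be the largest row sum of $P$. Theorem 3.1 of [13] assumes $\xi=O(1)$ and
$$\Delta\ge C\sqrt{(n_0p_0+n_1p_1)\log n},\qquad\gamma^4\ge C\bar d^{\,3}\log n. \tag{3.4}$$
Since $n_0p_0+n_1p_1\ge\max\{\lambda^*,\Delta\}$, the first inequality gives $\Delta\ge C\sigma/2$ when $C\geq1$. By Corollary 3.2(b), the second inequality can be deleted, as conjectured in [13]. The assumption $\xi=O(1)$ can also be replaced by $n_0\asymp n_1$.

**Remark 2 (Small eigengaps).** Under (3.2), the right side of (3.3) is $O(\sigma/\log n)$. So the first inequality in (3.4) is weakened as well, by a factor of order at least $\log n$. Section 4 gives examples.

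The next theorem shows that (3.2) is necessary and identifies the constant. Let $\psi(x)=e^x-1-x$. For a leaf $s$ with $G_s\subset G_a$, and $y\in\mathbb R$, define
$$I_s(y)=\sup_{\theta\ge0}\Big\{\mu_s(1-e^{-\theta})-n_aq\,\psi(-\theta)-n_{1-a}q\,\psi\big((y-1)\theta\big)\Big\},$$
and let
$$I_{\deg}=\min_sI_s(0),\qquad I_{\rm sign}=\min_sI_s(1/\pi_{1-a}),\qquad I_{\infty}(\tau)=\min_s\min_\pm I_s(\pm1/\tau).$$
Elementary calculus gives
$$I_s(0)=\mu_s-\lambda^*\log\Big(1+\frac{\mu_s}{\lambda^*}\Big),\qquad I_s\Big(\frac1{\pi_{1-a}}\Big)=\lambda^*+\mu_s-\lambda^*\Big(1+\frac{\mu_s}{\pi_a\lambda^*}\Big)^{\pi_a}.$$
Call an exponent $I$ *supercritical* if $\liminf I/\log n>1$, and *subcritical* if $\limsup I/\log n<1$.

**Theorem 3.3 (Sharp degree gap).** *Consider general BTSBMs with $\xi=O(1)$ and $\log n/n\lesssim q\ll1$.*

1. *If $I_{\deg}$ is subcritical, then $u_{n-1}^\top u^*_{n-1}\to0$ in probability. In particular, (3.1) fails with probability tending to one.*
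2. *Suppose that $I_{\deg}$ is supercritical and $\Delta\gg\lambda^*/\gamma+\sqrt{q\log n}$. The probability that the signs of $u_{n-1}$ recover $(G_0,G_1)$ tends to $1$ if $I_{\rm sign}$ is supercritical, and to $0$ if it is subcritical. For $\tau\asymp1$, the same dichotomy holds for $\mathbb P(\mathrm{err}<\tau)$, with $I_\infty(\tau)$ in place of $I_{\rm sign}$.*

**Remark 3 (Sign consistency).** Let $n_0=n_1$, $\lambda^*\gg\log n$ and $\gamma=t\sqrt{\lambda^*\log n}$, with $t$ fixed and $\Delta$ as in part 2. Then $I_{\deg}\sim I_{\rm sign}\sim\frac{t^2}2\log n$, whereas $I_\infty(1/2)\sim\frac{t^2}{10}\log n$. For $\sqrt2<t<\sqrt{10}$, all signs are correct although (3.1) fails. The violation comes from entries moving away from zero, an effect seen in the simulations of [13].

The last two results concern (3.3). Both use the tree with leaves $00$, $01$ and $1$, each of size $n/3$.

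**Theorem 3.4 (Phase transition in the density gap).** *Fix $b\ge0$ with $b\ne1/3$. Suppose that $q\ll1$, $\gamma\ll n\sqrt q$, and*
$$\mu_{00}=\gamma,\qquad\mu_{01}=\mu_1=2\gamma,\qquad\mu_0=\Delta=(b+o(1))\lambda^*/\gamma .$$
*There is $C_b$ such that, if $\gamma\ge C_b\sigma$, the fraction of vertices misclustered by the signs of $u_{n-1}$ converges in probability to $1/3$ when $b<1/3$, and to $0$ when $b>1/3$.*

The assumption $\gamma\ll n\sqrt q$ holds whenever $\lambda^*/\gamma$ is the leading term of (3.3).

**Proposition 3.5 (Sampling error).** *Let $q>0$, $0<\Delta\le\gamma$ and $q+3\gamma/n\le1/2$. There are two three-leaf models with parameters $(q,\gamma,\Delta)$ such that any estimator of the first split fails on one of them with probability at least*
$$\tfrac14\exp\big(-\min\{\Delta^2/(2q),\,4n\Delta/3\}\big).$$

**Remark 4 (Optimality).** Since $I_{\deg}\le\gamma^2/(2\lambda^*)$, Theorem 3.3 shows that every model in its range needs (3.2), up to the constant, for (3.1) to hold. For $\lambda^*\ll\log n$, condition (3.2) reads $\gamma\gtrsim\log n$, which is needed to avoid isolated vertices. By Theorem 3.4, the first term of (3.3) cannot be reduced. By Proposition 3.5, the other two are necessary for any method with failure probability $n^{-r}$. The statements about (3.3) are worst-case over models with given $(q,\gamma,\Delta)$.

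### 3.3 Main challenge to handle small eigengaps

The argument of [13] applies the Davis–Kahan theorem to the noise across the first split. The bound on that noise is of order $\sigma$, which forces $\Delta\gtrsim\sigma$. It then applies an $\ell_{2\to\infty}$ bound from [12] to a larger eigenspace, and this brings in $\bar d$.

Under (3.3), neither step is available. The eigengap may even be smaller than the norm of the Laplacian of a single edge. The usual leave-one-out comparison of eigenvectors then gives no information.

### 3.4 Proof ideas

Only $K-2$ directions orthogonal to $\mathbf 1$ and $z$ can have population eigenvalue below $\lambda^*+\gamma$. They are constant on the leaves, so one edge barely affects them. We therefore use a norm with weight $\Delta$ on these directions and a much larger weight on the others. In this norm the leave-one-out comparison works again. Weighted norms of this type are familiar from relative perturbation theory [10] and spectral sparsification [17]. The leave-one-out method is taken from [2, 12, 8].

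To handle large degrees, we replace each $\mu_t$ in (2.1) by its minimum with a cap. This defines a random subgraph whose expected degrees are all comparable. Thinning was used in [13] to bound an eigenvalue; here it also controls the entries. The discarded edges lie inside $G_0$ or $G_1$. At a vertex where the error is extremal on its side, they can only pull the error back.

The term $\lambda^*/\gamma$ has a simple interpretation. Fluctuations within the leaves lower the effective connection probability between leaves $s$ and $s'$ by about $q(1/\mu_s+1/\mu_{s'})$. When this outweighs $p_0-q$, the Fiedler vector can cut off the sparsest leaf instead of finding the first split. The proof of Theorem 3.4 makes this precise.

### 3.5 Comparison with previous theoretical results

For two equal communities with homogeneous probabilities, Deng, Ling and Strohmer [8] showed that the Fiedler vector reaches the exact recovery threshold of [1]. Theorem 3.3 recovers that threshold, and its proof uses their approximation $(\operatorname{diag}(A\mathbf 1)-\lambda I)^{-1}Az$. Sign consistency for balanced homogeneous trees was studied in [12].

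Bhaskara et al. [5] allow two equal communities with internal probabilities in $[p,\bar p]$. They require $\bar p/(p-q)=O(1)$ and $n(p-q)\gtrsim\sqrt{n\bar p\log n}+\log n$, and ask whether the cap $\bar p$ can be lifted. Corollary 3.2(b) lifts it. Their second result permits adaptive edge insertions, which we do not treat, but needs an eigengap of at least $\sqrt n$. The results of [16] concern dense hierarchical graphons. None of these works reaches eigengaps of smaller order than $\sigma$.

Liu, Wang and Wang [15] found a related second-order bias for low-rank matrices with independent heterogeneous noise. Their model excludes Laplacians, and for sparse Bernoulli noise their bounds need an eigengap of order at least $\log n$. Dreveton et al. [9] obtained information-theoretic thresholds for each level of a hierarchy, attained by a bottom-up method. They assume that the relative gaps between levels are bounded away from zero. Our Theorems 3.3 and 3.4 concern the Fiedler vector and are not information-theoretic statements.

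## 4 Examples

Let $\xi=O(1)$, and let both children of the root be internal. The table compares the orders of $\Delta$ that are required. In the last column, the leaves other than the sparsest may be arbitrarily dense.

| $q$ | $\gamma$ | Required by (3.4) | Required by (3.3) |
|---|---|---|---|
| $\log n/n$ | $C\log n$ | $\log n$ | $1$ |
| $n^{-1/2}$ | $n^{1/2}$ | $n^{1/4}\sqrt{\log n}$ | $1$ |
| $\log n/n$ | $\asymp n$ | $\log n$ | $\log n/\sqrt n$ |
| $\log n/n^2$ | $C\log n$ | $\log n$ | $\log n/n$ |

In the first row, all degrees may be logarithmic, and the first split is recovered exactly with $p_0-q$ and $p_1-q$ of order $1/n$.

## 5 Proofs of main results

### 5.1 Supporting lemmata

**Lemma 5.1.** *Let $S$ be a sum of independent centered real matrices with at most $n$ rows and columns (vectors and scalars included), each of norm at most $\beta$. Put*
$$v=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\},\qquad v_*=\sup_{\|x\|=\|y\|=1}\mathbb E(x^\top Sy)^2 .$$
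*Each of (1)–(3) holds with probability at least $1-n^{-r-2}$, with constants depending only on $r$.*

1. *(Bernstein; [18, Theorem 1.6].) $\|S\|\lesssim\sqrt{v\log n}+\beta\log n$.*
2. *(Talagrand; [11, Theorem 1.1].) $\|S\|\lesssim\mathbb E\|S\|+\sqrt{v_*\log n}+\beta\log n$.*
3. *([4, Corollary 3.12 and Remark 3.13].) Let $W$ be a symmetric $n\times n$ matrix with independent centered entries bounded by $1$, whose variances sum to at most $d$ in each row. Then $\|W\|\lesssim\sqrt d+\sqrt{\log n}$.*
4. *(Bennett.) If $S$ is scalar and $\beta=1$, then $\mathbb P(|S|\ge x)\le2\exp\{-\frac x2\log(1+x/v)\}$.*

We use (1)–(3) $O(n)$ times, and "w.h.p." means with probability $1-O(n^{-r-1})$.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on each leaf. Put $Q=I-\Pi$ and $V=\{\mathbf 1,z\}^\perp$. Fix $g$ with $\Delta\le g\le\min\{\gamma,m\Delta\}$, and define
$$N=\Delta\Pi+gQ,\qquad\|x\|_N^2=x^\top Nx,\qquad\|x\|_*^2=x^\top N^{-1}x .$$
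These norms are dual, and $N\succeq\Delta I$. Moreover $\|e_i\|_*^2\le1/(m\Delta)+1/g\le2/g$. We record that
$$\|x\|_\infty\le\sqrt{2/g}\,\|x\|_N,\qquad\|\Pi x\|_\infty\le\frac{\|x\|_N}{\sqrt{m\Delta}},\qquad\|z\|_N^2=\Delta\|z\|^2\ge\frac{m\Delta}2. \tag{5.1}$$

Call a symmetric matrix $B$ with $B\mathbf 1=0$ *$\alpha$-regular* if
$$x^\top(B-\lambda^*I)x\ge2\alpha\|x\|_N^2\quad(x\in V),\qquad\|(B-\lambda^*I)z\|_*\le\tfrac\alpha2\|z\|_N .$$

**Lemma 5.2.** *Let $B$ be $\alpha$-regular and $\eta=(B-\lambda^*I)z$. The smallest eigenvalue $\lambda$ of $B$ on $\mathbf 1^\perp$ is simple. It has an eigenvector $u=z+w$ with $w\in V$, and*
$$\|w\|_N\le\|\eta\|_*/\alpha,\qquad|\lambda-\lambda^*|\le\tfrac32\Delta\|\eta\|_*/\|z\|_N. \tag{5.2}$$
*If $\tilde B$ is also $\alpha$-regular, with corresponding eigenvector $\tilde u=z+\tilde w$, then*
$$\|u-\tilde u\|_N\le(2/\alpha)\,\|(B-\tilde B)\tilde u\|_*. \tag{5.3}$$

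*Proof.* The Rayleigh quotient of $z$ gives $\lambda\le\lambda^*+\alpha\Delta/2$. Hence $x^\top(B-\lambda I)x\ge\alpha\|x\|_N^2$ on $V$. So the eigenspace meets the hyperplane $V\subset\mathbf 1^\perp$ trivially. This gives simplicity and the normalization.

Multiplying $(B-\lambda I)u=0$ by $w^\top$ gives $\alpha\|w\|_N^2\le|w^\top\eta|$. This proves the first bound in (5.2), and shows that $\|w\|_N\le\|z\|_N/2$. Multiplying by $z^\top$ gives $(\lambda-\lambda^*)\|z\|^2=\eta^\top u$, which proves the second.

Now let $h=u-\tilde u\in V$ and $f=(B-\tilde B)\tilde u$. Then
$$(B-\lambda I)h=-f+(\lambda-\tilde\lambda)\tilde u,\qquad(\lambda-\tilde\lambda)\,u^\top\tilde u=u^\top f .$$
Since $\|w\|,\|\tilde w\|\le\|z\|/2$, we have $u^\top\tilde u\ge\frac34\|z\|^2$. Thus $|\lambda-\tilde\lambda|\le2\Delta\|f\|_*/\|z\|_N$. Also
$$|h^\top\tilde u|=|h^\top\tilde w|\le\|h\|_N\|z\|_N/(2\Delta).$$
Therefore $\alpha\|h\|_N^2\le h^\top(B-\lambda I)h\le2\|f\|_*\|h\|_N$. ∎

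### 5.2 Thinning and the maximum principle

Fix $\kappa\ge1$. Define $P'$ by (2.1), with $\mu_t$ replaced by $\mu'_t=\min\{\mu_t,\kappa g\}$. Truncation does not increase increments, so $q\le P'_{ij}\le P_{ij}$. The description of the spectrum in Section 2.2 applies to $P'$. Its row sums are at most
$$d=\lambda^*+\kappa g .$$
Each row is constant on each leaf, so $P'Q=0$ and $P'_{ij}\le d/m$.

For $i<j$, realize $A_{ij}=A'_{ij}+A''_{ij}(1-A'_{ij})$. Here all $A'_{ij}$ and $A''_{ij}$ are independent Bernoulli variables, $\mathbb EA'_{ij}=P'_{ij}$, and $A''_{ij}=0$ whenever $\mathbb EA_{ij}=P'_{ij}$. In particular, $A''$ vanishes across the first split. Extend these matrices symmetrically, with $A'_{ii}=P'_{ii}$ and $A''_{ii}=0$. Let $W=A'-P'$ and $d_i'=\sum_jA'_{ij}$, so that $\mathbb Ed_i'=\lambda^*+\mu'_{s(i)}$.

Let $W^{(0)}=W$. For $k\in[n]$, let $W^{(k)}$ be $W$ with row and column $k$ set to zero. Define
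$$L^{(k)}=\operatorname{Lap}(P'+W^{(k)})+\operatorname{Lap}\big(A''\circ(\mathbf 1\mathbf 1^\top-P'-W^{(k)})\big). \tag{5.4}$$
Then $L^{(0)}=L$. The second term is positive semidefinite and annihilates $z$.

Fix $c_0\in(0,1]$. If $L^{(k)}$ is $(c_0/8)$-regular, let $u^{(k)}=z+w^{(k)}$ be the eigenvector in Lemma 5.2. Otherwise set $w^{(k)}=0$. Put $U_k=1+\|w^{(k)}\|_\infty$, and write $u,w,\lambda,\eta$ for the objects belonging to $L$. For $k\ge1$, the row $W_k$ is independent of $(w^{(k)},A'')$. Finally, define
$$\delta^2=\frac{\chi\lambda^*}{g\Delta}+\frac{\lambda^*\log n}{m\Delta^2}+\frac{\log^2n}{gm\Delta},\qquad\mathcal D=\Big\{\min_i(d_i'-\lambda^*)\ge c_0g\Big\}.$$

**Lemma 5.3.** *Suppose that $g\ge c_0\sigma$, and that*
$$\delta,\qquad\frac1{\log n},\qquad\frac{\min\{K,\log n\}}g,\qquad\frac{\log n}{m\Delta}$$
*are sufficiently small in terms of $(r,\kappa,c_0)$. Then w.h.p. either $\mathcal D$ fails or all of the following hold. Every $L^{(k)}$ is $(c_0/8)$-regular, $\|W\|\lesssim\sqrt d$, and*
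$$\max_{k\geq1}\sum_jP'_{kj}\big(w_j^{(k)}\big)^2\lesssim\delta^2d,\qquad\|P'w\|_\infty+|\lambda-\lambda^*|\lesssim\delta g,\qquad\big|\mathrm{err}-\|w\|_\infty\big|\lesssim\delta^2U_0. \tag{5.5}$$
*The constants depend only on $(r,\kappa,c_0)$.*

*Proof.* Fix $k$, and let $E=\operatorname{Lap}(W^{(k)})$.

*Step 1: the residual.* We have
$$(L^{(k)}-\lambda^*I)z=Ez=\sum_{i\in G_0,\,j\in G_1}W^{(k)}_{ij}(e_i-e_j).$$
Apply Lemma 5.1(2) to $N^{-1/2}Ez$. We may take $\beta^2=8/g$, and
$$\mathbb E\|Ez\|_*^2\le8n_0n_1q/g\le8\chi m\lambda^*/g .$$
Also $v_*\le\lambda^*/\Delta$, because $q\sum_{i<j}(x_i-x_j)^2\le\lambda^*\|x\|^2$. Hence
$$\|Ez\|_*\lesssim\delta\sqrt{m\Delta}. \tag{5.6}$$
By (5.1), this gives the second condition of regularity.

*Step 2: directions constant on the leaves.* Write $V=V_0\oplus\operatorname{range}(Q)$, where $\dim V_0=K-2$. Let $H$ be the restriction of $\operatorname{Lap}(P')-\lambda^*I$ to $V$, and $\|x\|_H^2=x^\top Hx$. The operator $H$ preserves both summands. Its eigenvalues are at least $\Delta$ on $V_0$, and lie in $[g,\kappa g]$ on $\operatorname{range}(Q)$.

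Let $\Pi_V$ be the orthogonal projection onto $V$, and put
$$\phi_{ij}=H^{-1/2}\Pi_V(e_i-e_j),\qquad Z=\Big\|\sum_{i<j}W^{(k)}_{ij}\phi_{ij}(\Pi\phi_{ij})^\top\Big\|.$$
Then $|y^\top Ex|\le Z\|y\|_H\|x\|_H$ for $y\in V$ and $x\in V_0$. With $\rho=1+\lambda^*/\Delta$,
$$\|\phi_{ij}\|^2\le\frac8g,\qquad\|\Pi\phi_{ij}\|^2\le\frac2{m\Delta},\qquad\sum_{i<j}P'_{ij}\phi_{ij}\phi_{ij}^\top\preceq\rho I .$$
So in Lemma 5.1 we have $\beta^2\le16/(gm\Delta)$, $v\le8\rho/g$ and $v_*\le2\rho/(m\Delta)$. Bounding $Z$ by the Frobenius norm gives $\mathbb EZ^2\le8K\rho/g$. The better of parts (1) and (2) of that lemma yields
$$Z^2\lesssim\frac{\rho\min\{K,\log n\}}g+\frac{\rho\log n}{m\Delta}+\frac{\log^2n}{gm\Delta}\le\frac{\min\{K,\log n\}}g+\frac{\log n}{m\Delta}+\delta^2 .$$
Thus $Z$ is as small as we wish.

*Step 3: the remaining directions.* On $\mathcal D$, each row sum of $P'+W^{(k)}$ is at least $\lambda^*+c_0g-1$. Lemma 5.1(3) and $g\ge c_0\sigma$ give $\|W^{(k)}\|\lesssim\sqrt d\lesssim g/\sqrt{\log n}$. For $y\in\operatorname{range}(Q)$ we have $P'y=0$, and therefore
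$$y^\top(H+E)y\ge\big(c_0g-1-\|W^{(k)}\|\big)\|y\|^2\ge\tfrac12c_0g\|y\|^2 .$$
Let $x\in V_0$. Dropping the second term of (5.4), we obtain
$$(x+y)^\top(L^{(k)}-\lambda^*I)(x+y)\ge\tfrac12c_0g\|y\|^2+(1-Z)\|x\|_H^2-2Z\sqrt{\kappa g}\,\|y\|\|x\|_H .$$
For small $Z$, the right side is at least $\frac{c_0}4\|x+y\|_N^2$. This proves regularity.

*Step 4: consequences.* By (5.2) and (5.6), $\|w^{(k)}\|_N\lesssim\delta\sqrt{m\Delta}$ and $|\lambda-\lambda^*|\lesssim\delta\Delta\le\delta g$. In particular $\|w^{(k)}\|^2\lesssim\delta^2m$. Since $P'_{kj}\le d/m$, the first bound in (5.5) follows.

Next, $P'w=(P'-q\mathbf 1\mathbf 1^\top)\Pi w$. The matrix in parentheses is nonnegative, with row sums at most $\kappa g$, and $\|\Pi w\|_\infty\lesssim\delta$ by (5.1). This gives the second bound. The third follows from
$$\|z\|\,u_{n-1}=\big(1+\|w\|^2/\|z\|^2\big)^{-1/2}(z+w)=\big(1-O(\delta^2)\big)(z+w).\qquad∎$$

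**Lemma 5.4 (Maximum principle).** *Suppose that $\mathcal D$ and the conclusions of Lemma 5.3 hold. Put*
$$\zeta=A'w+(\lambda-\lambda^*)u,\qquad T_i=\frac{\zeta_i-\eta_i}{d_i'-\lambda^*}.$$
*For $i\in G_a$ we have $\min_{j\in G_a}T_j\le w_i\le\max_{j\in G_a}T_j$. If row $i$ of $A''$ vanishes, then $w_i=T_i$. Moreover,*
$$\|\zeta\|_\infty\le\|Ww\|_\infty+O(\delta gU_0). \tag{5.7}$$

*Proof.* Let $L''$ be the second term of (5.4) for $k=0$. Coordinate $i$ of $(L-\lambda I)u=0$ reads
$$(d_i'-\lambda^*)w_i+(L''w)_i=\zeta_i-\eta_i .$$
The Laplacian $L''$ has nonnegative weights and no edge across the first split. So $(L''w)_i\ge0$ at a maximizer of $w$ on $G_a$, and $(L''w)_i\le0$ at a minimizer. It is zero if row $i$ of $A''$ vanishes. Finally, (5.7) follows from $A'=W+P'$ and (5.5). ∎

We will also use two identities. Let $d_i^{\rm out}$ be the number of neighbors of $i$ across the first split. Then
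$$\eta_i=(-1)^a\big(d_i^{\rm out}-\mathbb Ed_i^{\rm out}\big)\qquad(i\in G_a), \tag{5.8}$$
so $\|\eta\|_\infty\lesssim\sigma$ w.h.p. With $\widetilde W_{kj}=(1-A''_{kj})W_{kj}$, we have
$$(L-L^{(k)})x=\sum_j\widetilde W_{kj}(x_k-x_j)(e_k-e_j). \tag{5.9}$$

### 5.3 Proof of Theorem 3.1

Take $g=\min\{\gamma,m\Delta\}$, $\kappa=1$ and $c_0=1/2$. The definition of $\varepsilon$ gives
$$\sigma/g\le\varepsilon,\qquad\delta\lesssim\varepsilon,\qquad\frac{d\log n}g=\frac{\lambda^*\log n}g+\log n\le\sigma .$$
Since $n\ge\gamma\ge(\log n)/\varepsilon$, the number $n$ is large when $c$ is small. By Bernstein's inequality, w.h.p.
$$\max_i|d_i'-\lambda^*-g|\lesssim\sqrt{d\log n}\le\sqrt\varepsilon\,g .$$
So $\mathcal D$ holds w.h.p., and Lemmas 5.3 and 5.4 apply.

Fix $k\in[n]$ and condition on $(W^{(k)},A'')$. Recall that $\|e_j\|_*^2\le2/g$. Apply Lemma 5.1(1) to $N^{-1/2}W_k$, and to $N^{-1/2}$ times (5.9) with $x=u^{(k)}$. This gives
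$$\|W_k\|_*\lesssim\sqrt{d\log n/g}\le\sqrt\sigma,\qquad\|(L-L^{(k)})u^{(k)}\|_*\lesssim\sqrt\sigma\,U_k .$$
The scalar inequality, combined with (5.5), gives
$$|W_k^\top w^{(k)}|\lesssim\delta\sqrt{d\log n}+U_k\log n\lesssim\varepsilon gU_k .$$

Let $h=w-w^{(k)}$. By (5.3), $\|h\|_N\lesssim\sqrt\sigma\,U_k$. By (5.1), $\|h\|_\infty\lesssim\sqrt\varepsilon\,U_k$, so $U_k\le2U_0$ when $c$ is small. Consequently, w.h.p. for all $k$,
$$|W_k^\top w|\le|W_k^\top w^{(k)}|+\|W_k\|_*\|h\|_N\lesssim(\varepsilon g+\sigma)U_0\lesssim\varepsilon gU_0 .$$
Lemma 5.4 now yields
$$\|w\|_\infty\le\frac2g\big(\|\zeta\|_\infty+\|\eta\|_\infty\big)\lesssim\varepsilon(1+\|w\|_\infty).$$
For small $c$ this gives $\|w\|_\infty\lesssim\varepsilon$, and then $\mathrm{err}\lesssim\varepsilon$ by (5.5). Uniqueness follows from Lemma 5.2. The failure probability is $O(n^{-r-1})\le n^{-r}$. ∎

### 5.4 Proof of Theorem 3.3

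Put $\sigma_0=\sqrt{\lambda^*\log n}\asymp\sigma$ and $\vartheta=\sqrt{\log n/\lambda^*}=O(1)$. It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume that the tree is fixed and that every bounded ratio below converges.

Choosing $\theta=\vartheta$ in the definition of $I_s$ gives, for bounded $y$,
$$I_s(y)\ge(c\mu_s/\sigma_0-C)\log n. \tag{5.10}$$

We also need a consequence of Bennett's inequality. If $S$ is a sum of independent centered variables bounded by $1$, then for every fixed $\epsilon>0$,
$$\operatorname{Var}S=o(\lambda^*)\quad\Longrightarrow\quad\mathbb P(|S|\ge\epsilon\sigma_0)=o(n^{-2}). \tag{5.11}$$
Indeed, the exponent in Lemma 5.1(4) equals $\frac{\epsilon\log n}{2\vartheta}\log(1+\vartheta x)$, where $x=\epsilon\lambda^*/\operatorname{Var}S\to\infty$. The function $\vartheta^{-1}\log(1+\vartheta x)$ decreases in $\vartheta$, so the exponent is $\gg\log n$.

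#### 5.4.1 Extreme degrees

Let $s$ be a leaf with $G_s\subset G_a$ and $\mu_s=O(\sigma_0)$. For $i\in G_s$ and bounded $y$, put
$$X_i(y)=\mu_s+\sum_{j\in G_a\setminus\{i\}}(A_{ij}-P_{ij})+(1-y)\sum_{j\in G_{1-a}}(A_{ij}-P_{ij}).$$

**Lemma 5.5.** *If $I_s(y)$ is supercritical, there is $c>0$ such that $\min_{i\in G_s}X_i(y)\ge c\sigma_0$ with probability tending to one. If it is subcritical, the same holds for the event $\min_{i\in G_s}X_i(y)\le-c\sigma_0$. The lemma also applies with $(A',P',\mu')$ in place of $(A,P,\mu)$.*

*Proof.* All probabilities in row $i$ are $O(q)=o(1)$. For bounded $x$, a centered Bernoulli$(p)$ variable has log-moment generating function $p\psi(x)(1+O(p))$. Hence, for each fixed $t\in\mathbb R$,
$$\frac{\log\mathbb Ee^{-t\vartheta X_i(y)}}{\log n}=-\frac{\mu_s}{\sigma_0}\cdot\frac{1-e^{-t\vartheta}}\vartheta+\pi_a\frac{\psi(-t\vartheta)}{\vartheta^2}+\pi_{1-a}\frac{\psi((y-1)t\vartheta)}{\vartheta^2}+o(1).$$
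The limit $\Lambda(t)$ is finite, smooth and strictly convex, and $\liminf_{t\to\infty}\Lambda(t)/t>0$. It is quadratic if $\vartheta\to0$. Thus
$$R(x)=\sup_{t\ge0}\{-tx-\Lambda(t)\}$$
is finite and continuous near $0$. By convexity the maximizers stay bounded, so $R(0)=\lim I_s(y)/\log n$. Since $\vartheta=\log n/\sigma_0$, the Gärtner–Ellis theorem [7, Theorem 2.3.6] with speed $\log n$ gives
$$\mathbb P\big(X_i(y)\le x\sigma_0\big)=n^{-R(x)+o(1)}\qquad\text{for $x$ near }0 .$$

If $R(0)>1$, a union bound proves the claim.

If $R(0)<1$, choose $c,\epsilon>0$ with $R(-2c)<1-2\epsilon$. Choose $J\subset G_s$ of size $\lceil n^{1-\epsilon}\rceil$. For $i\in J$, delete from $X_i(y)$ the terms with $j\in J$. The resulting variables are independent and have the same limit $\Lambda$. With probability tending to one, one of them is therefore at most $-2c\sigma_0$. The deleted sums have variance $o(\lambda^*)$. By (5.11), they are all at most $c\sigma_0$ with probability tending to one.

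Strict assortativity was not used, so the argument covers the thinned graph. ∎

#### 5.4.2 Proof of part 1

By (5.10), a leaf attaining $I_{\deg}$ has $\mu_s=O(\sigma_0)$. Lemma 5.5 with $y=0$ gives a vertex $i$ of degree at most $\lambda^*-c\sigma_0$. The test vector $e_i-\mathbf 1/n$ shows that the Fiedler eigenvalue satisfies $\lambda\le\lambda^*-c\sigma_0+1$.

With $\eta=(L-\lambda^*I)z$, we have $(\lambda-\lambda^*)u_{n-1}^\top z=u_{n-1}^\top\eta$. By (5.8), $\mathbb E\|\eta\|^2\le n\lambda^*$. Hence
$$u_{n-1}^\top u^*_{n-1}=O_{\mathbb P}\big(\sqrt{\lambda^*}/\sigma_0\big)=o_{\mathbb P}(1).$$
On the other hand, (3.1) implies $\|u_{n-1}-u^*_{n-1}\|<1$, that is, $u_{n-1}^\top u^*_{n-1}>1/2$. ∎

#### 5.4.3 Proof of part 2

If $\gamma/\sigma_0\to\infty$, then all exponents are supercritical by (5.10), and $\mathrm{err}=o_{\mathbb P}(1)$ by Theorem 3.1. Otherwise $\gamma\asymp\sigma_0$, because $I_{\deg}\le\gamma^2/(2\lambda^*)$. We treat this case. All statements below hold with probability tending to one, uniformly over vertices.

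Take $g=\gamma$. This is allowed because $m\Delta\gg n\lambda^*/\gamma\gtrsim n$. By (5.10), we can fix $\kappa$ so that $\mu_s\ge\kappa g$ implies $I_s(y)\ge2\log n$ for each value of $y$ in the theorem. Thinning then preserves whether each exponent is supercritical or subcritical. Moreover, a leaf with a subcritical exponent has $\mu_s<\kappa g$. Its rows of $P$ and $P'$ agree, so its rows of $A''$ vanish.

Lemma 5.5 with $y=0$ gives $\mathcal D$ for some $c_0>0$, which we decrease if necessary so that $g\ge c_0\sigma$. The hypothesis on $\Delta$ gives $\delta\to0$ and $d/\Delta=o(g)$, and we have $d\asymp\lambda^*$. As $K$ is bounded, Lemmas 5.3 and 5.4 apply.

We first show that $\|Ww\|_\infty=o(g)U_0$. Bernstein's inequality gives
$$|\widetilde W_k^\top\mathbf 1|+|\widetilde W_k^\top z|+|\eta_k|+|d_k'-\lambda^*|=O(g).$$
Condition on $(W^{(k)},A'')$, and apply (5.11) with the weights $w^{(k)}/U_k$. By (5.5),
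$$|W_k^\top w^{(k)}|+|\widetilde W_k^\top w^{(k)}|=o(g)U_k .$$
Finally, $\|W_k\|\le\|W\|\lesssim\sqrt d$ and $N\succeq\Delta I$. So for every vector $x$,
$$\|W_k\circ x\|_*\lesssim\sqrt{d/\Delta}\,\|x\|_\infty=o(\sqrt g)\,\|x\|_\infty .$$

Let $h=w-w^{(k)}$. Apply (5.3) with $\tilde B=L$ and $B=L^{(k)}$. By (5.9) and the three preceding displays,
$$\begin{aligned}\|h\|_N&\lesssim g^{-1/2}\big|\widetilde W_k^\top(u_k\mathbf 1-z-w^{(k)}-h)\big|+\|\widetilde W_k\circ(u_k\mathbf 1-u)\|_*\\&\le O(\sqrt g)U_0+o(\sqrt g)U_k+o(1)\|h\|_N ,\end{aligned}$$
where $u_k$ is the $k$th coordinate of $u$. Since $U_k\le U_0+\sqrt{2/g}\,\|h\|_N$, it follows that $\|h\|_N=O(\sqrt g)U_0$ and $U_k=O(U_0)$. Hence
$$|W_k^\top w|\le|W_k^\top w^{(k)}|+\|W_k\|_*\|h\|_N=o(g)U_0 .$$

Lemma 5.4 now gives $\|w\|_\infty\le O(1)+o(1)U_0$. So $U_0=O(1)$, and $\mathrm{err}=\|w\|_\infty+o(1)$. By (5.7) and (5.8), for $i\in G_a$,
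$$(-1)^aT_i=-Y_i+o(1),\qquad Y_i=\frac{d_i^{\rm out}-\mathbb Ed_i^{\rm out}}{d_i'-\lambda^*}.$$
For the thinned graph, $X_i(y)=(d_i'-\lambda^*)(1-yY_i)$, and $d_i'-\lambda^*\asymp\sigma_0$. Lemma 5.5 therefore gives two cases, for some $c'>0$.

- If the exponent of leaf $s$ at $y$ is supercritical, then $yY_i\le1-c'$ for all $i\in G_s$.
- If it is subcritical, then $yY_i\ge1+c'$ for some $i\in G_s$. For this vertex $w_i=T_i$, since its row of $A''$ vanishes.

A vertex $i\in G_a$ has the correct sign exactly when $(-1)^aw_i>-\pi_{1-a}$. Take $y=1/\pi_{1-a}$. If $I_{\rm sign}$ is supercritical, the first case and Lemma 5.4 show that all signs are correct. If it is subcritical, the second case gives a wrong sign. Most signs remain correct because $\|w\|^2=o(n)$, so the partition is wrong even after exchanging the labels.

Taking $y=\pm1/\tau$ proves the statement about $\mathrm{err}$ in the same way. ∎

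### 5.5 Proof of Theorem 3.4

Let $E=L-L^*$ and $\Gamma=\operatorname{diag}(\mu_{s(i)})$. Fix a small $\epsilon>0$ depending on $b$. If $C_b$ is large, Lemma 5.1(1) gives, w.h.p.,
$$\|E\|\le C\sqrt{(\lambda^*+\gamma)\log n}\le\epsilon\gamma .$$
The Fiedler eigenvalue then satisfies $|\lambda-\lambda^*|\le\epsilon\gamma$. On $\operatorname{range}(Q)$, the operator $M=Q(L-\lambda I)Q$ therefore lies between $(1-2\epsilon)\Gamma$ and $(1+2\epsilon)\Gamma$.

Let $F=\operatorname{range}(\Pi)\cap\mathbf 1^\perp$. The matrix $L-\lambda I$ is positive semidefinite on $\mathbf 1^\perp$ and annihilates $u_{n-1}$. Taking the Schur complement shows that $u_{n-1}$ is proportional to $x-M^{-1}QEx$, where $x\in F$ minimizes the Rayleigh quotient of
$$S(x)=x^\top(L^*-\lambda^*I)x+x^\top Ex-(QEx)^\top M^{-1}QEx .$$

Identify $x\in F$ with its values $(x_1,x_2,x_3)$ on the leaves $00,01,1$, and put $\nu=(n/3)^2q/\gamma$. Note that $n\sqrt q\gg\gamma\to\infty$. We evaluate the three terms for fixed $(x_1,x_2,x_3)$.

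Since $p_0-q=3\Delta/(2n)$, the first term is $\nu\big(\frac{3b}2+o(1)\big)(x_1-x_2)^2$. The second is $O_{\mathbb P}(n\sqrt q)=o_{\mathbb P}(\nu)$.

For the third, note that all probabilities between distinct leaves are $(1+o(1))q$. Hence
$$\mathbb E\,(Ex)^\top\Gamma^{-1}Ex=(1+o(1))\,\nu\Big\{\tfrac32(x_1-x_2)^2+\tfrac32(x_1-x_3)^2+(x_2-x_3)^2\Big\}.$$
The variable $(Ex)^\top\Gamma^{-1}Ex$ is a quadratic form in the independent centered edges between leaves. Its coefficients are $O(1/\gamma)$, and they vanish on pairs of disjoint edges. Its variance is therefore $O((n^2q+n^3q^2)/\gamma^2)=o(\nu^2)$. Replacing $Ex$ by $QEx$ changes it by at most $\|\Pi Ex\|^2/\gamma=O_{\mathbb P}(nq/\gamma)=o_{\mathbb P}(\nu)$.

As $\dim F=2$, these estimates hold uniformly on $\{x\in F:\sum_k x_k^2=1\}$. On this set $\sum_{k<l}(x_k-x_l)^2=3$, and so
$$\frac{2S(x)}\nu=3b(x_1-x_2)^2+(x_2-x_3)^2-9+O(\epsilon)+o_{\mathbb P}(1).$$

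The leading form is the Laplacian of a path with weights $3b$ and $1$. For $b>0$, its smallest eigenvalue on zero-sum vectors is
$$\theta=3b+1-\sqrt{9b^2-3b+1}.$$
This eigenvalue is simple and lies strictly between $3b$ and $1$. Its eigenvector satisfies
$$x_2=\Big(1-\frac\theta{3b}\Big)x_1=(1-\theta)x_3 .$$
Thus all three entries are nonzero, and $x_1x_3<0$. The entry $x_2$ has the sign of $x_1$ if $b>1/3$, and the sign of $x_3$ if $b<1/3$. For $b=0$, the eigenvalue is again simple, with eigenvector $(2,-1,-1)$.

For small $\epsilon$, the minimizer of $S$ has the same sign pattern with probability tending to one, and its entries are bounded away from zero. Finally,
$$\|M^{-1}QEx\|^2=O_{\mathbb P}(\nu/\gamma)=O_{\mathbb P}(n/\log n).$$
So all but $o_{\mathbb P}(n)$ vertices follow this pattern. It is the true split if $b>1/3$, and it misplaces the leaf $01$ if $b<1/3$. ∎

### 5.6 Proof of Proposition 3.5

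Take three sets $B_1,B_2,B_3$ of size $n/3$, each with internal probability $q+3\gamma/n$. Let $p_0=q+3\Delta/(2n)$. In the first model $G_0=B_1\cup B_2$, and in the second $G_0=B_2\cup B_3$. Both have parameters $(q,\gamma,\Delta)$. They differ on $2n^2/9$ pairs, where the probabilities $p_0$ and $q$ are exchanged.

Let $h=\sqrt{p_0}-\sqrt q$. Since $p_0\le1/2$, the Hellinger affinity for each such pair is at least $1-h^2\ge e^{-2h^2}$. By Le Cam's inequality, the two error probabilities sum to at least half the squared affinity of the product measures. This is at least $\frac12\exp(-8n^2h^2/9)$. It remains to use $h^2\le\min\{(p_0-q)^2/(4q),\,p_0-q\}$. ∎

## 6 Conclusion and Discussion

The entrywise accuracy of the Fiedler vector on a hierarchical block model is governed by two separate gaps. The degree gap keeps individual vertices attached to their communities, and it must exceed the fluctuations of the degrees. The density gap decides how whole communities are grouped. It need only exceed the sampling error of their edge counts and the bias $nq/\gamma$. For communities of linear size and $q=o(1)$, our conditions on both are optimal up to constants, in the sense of Remark 4.

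Several questions remain. We do not claim that the dependence of Theorem 3.1 on $\chi$ is optimal when the number of leaves grows. When $I_{\deg}$ is subcritical, we show that the Fiedler vector is nearly orthogonal to its population version, but we do not determine its signs. Finally, the bias behind Theorem 3.4 is an explicit function of the degrees. It may be possible to cancel it by reweighting the edges, and so to reach the limit in Proposition 3.5 with a top-down method.

## References

[1] E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory* 62, 2016.

[2] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 2020.

[3] S. Balakrishnan, M. Xu, A. Krishnamurthy and A. Singh. Noise thresholds for spectral clustering. *NeurIPS*, 2011.

[4] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.

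[5] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.

[6] A. Clauset, C. Moore and M. E. J. Newman. Hierarchical structure and the prediction of missing links in networks. *Nature* 453, 2008.

[7] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[8] S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. *J. Mach. Learn. Res.* 22, 2021.

[9] M. Dreveton, D. Kuroda, M. Grossglauser and P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833, 2023.

[10] M. Jirak and M. Wahl. Relative perturbation bounds with applications to empirical covariance operators. *Adv. Math.* 412, 2023.

[11] T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33, 2005.

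[12] L. Lei. Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798, 2019.

[13] L. Lei, X. Li and X. Lou. Consistency of spectral clustering on hierarchical stochastic block models. arXiv:2004.14531, 2020.

[14] T. Li, L. Lei, S. Bhattacharyya, K. Van den Berge, P. Sarkar, P. J. Bickel and E. Levina. Hierarchical community detection by recursive partitioning. *J. Amer. Statist. Assoc.* 117, 2022.

[15] F. Liu, K. Wang and W. Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263, 2026.

[16] Á. A. Morán Ledezma. Ultrametric graphons and hierarchical community networks: spectral theory and applications. arXiv:2605.13423, 2026.

[17] D. A. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.
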